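# Where the BRAIN Stalls: A Sharp Threshold for Fast Rerandomization

Claude

*Autonomous unpublished manuscript*

## Abstract

The BRAIN algorithm of Lu, Liu, Lin and Wang searches for a treatment assignment with Mahalanobis distance at most $a$. It tries $L$ random swaps, keeps those that improve balance, and forces $S$ random swaps if none does. We ask how small $a$ can be before BRAIN stops being fast, and whether the forced swaps extend its reach. For $n$ units with $p$ Gaussian covariates, $\log n\ll p=n^{o(1)}$, and $L$ growing as a power of $n$, we prove a sharp transition at $a^*=p^2/(n\log L)$. Above $a^*$, BRAIN stops after $o(n)$ trials and never forces a swap. Below $a^*$, it needs $e^{\Omega(p)}$ trials, whatever the value of $1\le S=o(n)$. The same holds for polynomially many covariates when $pL\le n^{1-\Omega(1)}$. The forced swaps cause the slowdown. At the recommended setting $(L,S)=(n/2,1)$, with $p=n^{o(1)}$, deleting them lets the algorithm reach $(1/2+\epsilon)a^*$ within $n^2$ trials.

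## 1 Introduction

Rerandomization restricts an experiment to assignments whose Mahalanobis distance is at most a threshold $a$ [9]. Its full gain in precision requires stringent thresholds [12], at which acceptance-rejection sampling is impractical. Local search is a common remedy. Krieger et al. [6] repeatedly make the best swap between a treated unit and a control unit. Zhu and Liu [13] propose random swaps and filter them with a Metropolis rule.

Lu, Liu, Lin and Wang [7] introduced BRAIN, which alternates two operations. A local search examines $L$ disjoint random pairs and switches those that improve balance. If it finds none, a perturbation switches $S$ random pairs, with the aim of leaving a local optimum. In their experiments BRAIN is much faster than the other rerandomization methods, and its run time is fairly insensitive to the threshold. Their theory concerns bias and variance, and they select $(L,S)=(n/2,1)$ by simulation.

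This leaves a basic question: *which thresholds can BRAIN reach quickly, and what does the perturbation contribute?*

We know of no earlier run-time bound for BRAIN in either direction. The closest results concern other procedures. Krieger et al. [6] analyze the balance attained by greedy switching when $p$ is fixed. Lu, Zhang and Zhu [8] identify the stationary law of a Metropolis pair-switching chain, and leave a finite-time analysis of their practical sampler open. For sequential biased-coin designs, the bounds of Tao and Zhang [10] correspond to a Mahalanobis distance of order $p^2/n$, up to a factor $n^\epsilon$. Turner et al. [11] show that the optimal imbalance of Gaussian vectors is exponentially small in $n/p$, far below the scales considered here. Exponential lower bounds for Metropolis chains, such as that of Jerrum [5], use a bottleneck in an explicit stationary law. No such law is known for BRAIN, whose uphill moves are triggered by runs of rejections.

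We answer the question for a growing number of Gaussian covariates, with the exact constant. BRAIN is fast above $p^2/(n\log L)$ and exponentially slow below it. Throughout the fast regime the perturbation is never used. In part of the slow regime, the same algorithm without the perturbation succeeds in polynomial time.

## 2 Problem Setup

**The balance criterion.** There are $n=2N$ units with covariates $X_1,\dots,X_n\in\mathbb R^p$. These form the rows of a matrix $X$ and have sample covariance matrix $S_{XX}$. For $W\in\{0,1\}^n$ and $y\in\mathbb R^p$, put
$$D(W)=X^T\left(W-\tfrac12 1_n\right),\qquad \|y\|^2=y^TS_{XX}^{-1}y.$$
We write $|y|$ for the Euclidean norm. An assignment has $N$ ones, and its Mahalanobis distance is $M(W)=4\|D(W)\|^2/n$.

**The algorithm.** BRAIN starts from a uniformly random assignment and repeats the following steps until $M\le a$.

1. *Pass.* Put the treated units in random order $O_1,\dots,O_N$ and, independently, the controls in random order $Z_1,\dots,Z_N$. For $s=1,\dots,L$, switch $O_s$ and $Z_s$ if this strictly lowers the current $M$. Stop as soon as $M\le a$. The pass *fails* if it switches nothing.
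2. *Perturbation.* If the pass failed, switch $S$ uniformly random disjoint treated-control pairs.

We call the algorithm without step 2 *descent*.

**Run time.** A *trial* is the examination of one pair in either step. It costs $O(p)$ operations once the covariates are standardized. Let $W^{(t)}$ be the assignment after $t$ trials. Let $T_{\rm BRAIN}$ and $T_{\rm desc}$ be the numbers of trials before the two algorithms stop. "With high probability" (w.h.p.) means with probability tending to one over the covariates and the algorithm.

## 3 The Run Time of BRAIN

We work under two conditions.

**Condition 1** (Gaussian covariates). The $X_i$ are i.i.d. standard Gaussian vectors, $p/\log n\to\infty$, and $p=n^{\gamma+o(1)}$ for some $\gamma\in[0,1)$.

**Condition 2** (hyperparameters). $1\le L\le n/2$, $L=n^{\lambda+o(1)}$ for some $\lambda\in[0,1]$, and $1\le S=o(n)$.

The simulations in [7] use this covariate distribution. By affine invariance, our results cover every nondegenerate Gaussian law. Some restriction on $S$ is needed, since $S=n/2$ merely replaces $W$ by $1_n-W$.

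### 3.1 Upper and Lower Bounds

For a constant $\xi>0$, consider the threshold
$$a=\frac{p^2}{\xi\, n\log n}.$$
This is very stringent: the nominal acceptance probability $\mathbb P(\chi_p^2\le a)$ is $\exp\{-(\frac12+o(1))p\log(n/p)\}$. Local search nevertheless reaches it quickly when $\xi$ is small enough.

**Theorem 1.** *Under Conditions 1 and 2, the following hold w.h.p.*

*(a) If $\xi<1-\gamma$, then $T_{\rm desc}\le n^{o(1)}(\sqrt{np}+pn^\xi)=o(n)$.*

*(b) If $\xi<2-4\gamma$, then $T_{\rm desc}\le n^2$.*

*(c) In either case, if also $\xi<\lambda$, then BRAIN never perturbs and obeys the same bound.*

Our main result is the converse for BRAIN.

**Theorem 2.** *Under Conditions 1 and 2, suppose that either*

*(I) $\gamma+\lambda<1$ and $\xi>\lambda$, or*

*(II) $\gamma<1/9$ and $\xi>\lambda+3\gamma$.*

*Then there is a constant $c>0$ such that $T_{\rm BRAIN}\ge e^{cp}$ w.h.p.*

Since $p/\log n\to\infty$, this bound exceeds every polynomial in $n$. Run times are monotone in $a$, so the two theorems locate the transition.

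**Corollary 1.** *Under Conditions 1 and 2, suppose that $\lambda>0$, and that $\gamma=0$ or $\gamma+\lambda<1$. Put*
$$a^*=\frac{p^2}{n\log L}$$
*and fix $\epsilon\in(0,1)$. If $a\ge(1+\epsilon)a^*$, then w.h.p. BRAIN stops after $o(n)$ trials without perturbing. If $a\le(1-\epsilon)a^*$, then w.h.p. it needs $e^{\Omega(p)}$ trials.*

### 3.2 The Role of the Perturbation

For the recommended $(L,S)=(n/2,1)$ and $\log n\ll p=n^{o(1)}$, the numbers of trials are as follows.

| Threshold $p^2/(\xi n\log n)$ | BRAIN | BRAIN without the perturbation |
|---|---|---|
| $0<\xi<1$ | $o(n)$ | $o(n)$ |
| $1<\xi<2$ | at least $e^{cp}$ | at most $n^2$ |

For $p=n^{\gamma+o(1)}$ with $\gamma<1/9$, the separation persists on the nonempty interval $1+3\gamma<\xi<2-4\gamma$.

The constant has a simple heuristic explanation. At a typical assignment with distance $M$, a random swap improves balance with probability about $\exp\{-p^2/(nM)\}$. Passes begin to fail when this equals $1/L$, that is, at $M=a^*$. About $n^2/L$ improving pairs remain at that point, so BRAIN begins perturbing well before it reaches a local optimum.

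Tuning $S$ within Condition 2 does not move the threshold, but changing the trigger does. A version that perturbs only after $n^2$ consecutive rejections agrees with descent for its first $n^2$ trials, so it inherits Theorem 1(a) and (b).

### 3.3 Idea of the Lower Bound

The heuristic does not prove Theorem 2. Over exponentially many trials, the assignment may become strongly dependent on the covariates. Moreover, each perturbation creates new improving swaps, which postpone the next perturbation.

We instead follow the Hamming distance from the current assignment to nearby well-balanced vectors, which we call targets. The distance to a target falls only if *both* switched units disagree with it. This is rare, whereas a perturbation almost always increases the distance. We then count the targets uniformly over all relevant assignments. Below $a^*$, there are too few to compensate for the difficulty of approaching each one.

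Measuring the objective together with the distance from a reference point is in the spirit of the Franz–Parisi potential [4]. The uniform count uses the passage to a spread subfamily from the sunflower literature [3, 1].

## 4 Conclusion

In the regimes of Corollary 1, BRAIN reaches Mahalanobis distance $(1+\epsilon)p^2/(n\log L)$ after examining a vanishing fraction of the units. Reaching $(1-\epsilon)p^2/(n\log L)$ takes exponential time. At the recommended hyperparameters, the perturbation creates this barrier.

**Limitations.** The results are asymptotic, and we report no simulations. They assume Gaussian covariates and equal groups, and cover neither fixed $p$ nor $p$ proportional to $n$. The perturbation may well help when $p$ is small. For $L=n/2$ and $0<\gamma<1/9$, we locate the transition only within $1\le\xi\le1+3\gamma$.

## References

[1] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

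[2] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[3] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

[4] S. Franz and G. Parisi. Recipes for metastable states in spin glasses. *Journal de Physique I*, 5, 1995.

[5] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 3, 1992.

[6] A. M. Krieger, D. Azriel and A. Kapelner. Nearly random designs with greatly improved balance. *Biometrika*, 106, 2019.

[7] J. Lu, D. Liu, Z. Lin and X. Wang. Fast rerandomization via the BRAIN. arXiv:2312.17230.

[8] J. Lu, T. Zhang and K. Zhu. Fast rerandomization for balancing covariates in randomized experiments: a Metropolis-Hastings framework. arXiv:2602.07613.

[9] K. L. Morgan and D. B. Rubin. Rerandomization to improve covariate balance in experiments. *Annals of Statistics*, 40, 2012.

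[10] Y. Tao and L.-X. Zhang. Theoretical properties of covariate-adaptive randomization with a diverging number of covariates. arXiv:2608.13442.

[11] P. Turner, R. Meka and P. Rigollet. Balancing Gaussian vectors in high dimension. *Conference on Learning Theory*, 2020.

[12] Y. Wang and X. Li. Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Annals of Statistics*, 50, 2022.

[13] K. Zhu and H. Liu. Pair-switching rerandomization. *Biometrics*, 79, 2023.

# Appendix

Appendix A collects preliminary estimates. Appendix B proves Theorem 1, and Appendix C proves Theorem 2. Constants $c,C>0$ may change between lines. All $o(1)$ terms are deterministic and uniform over assignments. We omit the rounding of large cutoffs to integers.

## A Preliminaries

Let $\mu$ be the standard Gaussian measure on $\mathbb R^p$, and let $\bar\Phi$ be the standard normal tail function. Write $|b|_0$ for the number of nonzero entries of $b$.

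**Lemma 1.** *The following hold w.h.p.*

*(a) All eigenvalues of $S_{XX}$ and $X^TX/n$ are $1+o(1)$. Also $|X_i-X_j|^2=(2+o(1))p$ for all $i\ne j$, and $|D(W^{(0)})|^2=(1+o(1))np/4$.*

*(b) Given $C_1$, there is $C$ such that $|X^Tb|^2\le Cp|b|_0$ for all $b\in\{0,\pm1\}^n$ with $|b|_0\le C_1p/\log n$.*

*(c) Every half-space $H$ contains at most $2n\mu(H)+Cp\log n$ units, and at least $N\mu(H)/2-Cp\log n$ units of each initial group. Every set $H=\{x:y_1\le\phi(x)\le y_2\}$, with $\phi$ a polynomial of degree at most two, contains at most $2n\mu(H)+Cp^2\log n$ units.*

*Proof.* Part (a) follows from the standard Gaussian singular value and chi-square tail bounds, since $\log n\ll p\ll n$. In (b), $|X^Tb|^2/|b|_0\sim\chi_p^2$, and there are $e^{O(p)}$ vectors $b$.

For (c), we use the relative deviation inequality [2, Theorem 5.1]. For a class of VC dimension $d$ and the empirical measure $\mu_m$ of $m$ i.i.d. points, with probability at least $1-2\delta$, all sets in the class satisfy
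$$|\mu_m-\mu|\le2\sqrt{\max(\mu,\mu_m)\{d\log(2m+1)+\log(4/\delta)\}/m}.$$
Our two classes have dimensions $O(p)$ and $O(p^2)$, and each initial group is an i.i.d. sample. Take $\delta=1/n$. ∎

When analyzing the algorithm, we fix $X$ and $W^{(0)}$ satisfying Lemma 1.

Define the *gain* $g(i,j)=\|D\|^2-\|D-X_i+X_j\|^2$. Switching a treated unit $i$ with a control $j$ is improving exactly when $g(i,j)>0$. Put
$$\kappa=\frac{p^2}{nM}=\frac{p^2}{4\|D\|^2},\qquad z_i=(2W_i-1)\frac{X_i^TS_{XX}^{-1}D}{|S_{XX}^{-1}D|}.$$
The stopping criterion is $\kappa\ge\xi\log n$. By Lemma 1(a), every treated-control pair satisfies
$$g(i,j)=(2+o(1))\|D\|\,\bigl\{z_i+z_j-(2+o(1))\sqrt\kappa\bigr\}.\tag{1}$$

Small gains are rare. For every $D$, every $i$ and every $\eta>0$,
$$\#\{j:0\le g(i,j)\le\eta\}\le2n\eta+Cp^2\log n,\tag{2}$$
and likewise with $j$ fixed. Indeed, these $X_j$ lie in a shell $\{x:y\le\|x-x_0\|^2\le y+\eta\}$. Condition on all but two coordinates in an eigenbasis of $S_{XX}$. The section of the shell has area at most $2\pi\eta$, and the Gaussian density is at most $1/(2\pi)$. So the shell has measure at most $\eta$, and Lemma 1(c) gives (2).

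Finally, let $Y_s$ be adapted indicators with conditional probabilities $\pi_s$. Each of the inequalities
$$\sum Y_s\le2\sum\pi_s+y,\qquad \sum\pi_s\le2\sum Y_s+2y\tag{3}$$
holds with probability at least $1-e^{-y}$. This is because $\exp\sum(Y_s-2\pi_s)$ and $\exp\sum(\pi_s/2-Y_s)$ are supermartingales.

## B Proof of Theorem 1

By (1), there is $\Delta=o(\sqrt{\log n})$ with two properties whenever $\kappa\le2\log n$. First, every improving pair has $z_i+z_j\ge2\sqrt\kappa-\Delta$. Second, every pair with $z_i+z_j\ge2\sqrt\kappa+\Delta$ has gain at least $2\|D\|$, so switching it lowers $\|D\|$ by at least one. We call such a pair *strong*. For arguments at most $C\sqrt{\log n}$, a shift by $O(\Delta)$ changes $\bar\Phi$ by a factor $n^{o(1)}$.

**Part (a).** Let $T_1=n/\log n$. Each of the first $T_1$ trials examines a member of a given set $B$ with conditional probability at most $4|B|/N$. By (3), at most half of $B$ is examined, except with probability $e^{-|B|/8}$.

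Half-spaces cut out $n^{O(p)}$ subsets of the two initial groups. Take a union bound over those of size at least $p\log^2n$, and apply Lemma 1(c). Then w.h.p., up to time $T_1$, every half-space $H$ contains at least
$$N\mu(H)/4-p\log^2n\tag{4}$$
never-examined units from each group.

While (4) holds and $\kappa\le\xi\log n$, each group has at least $n^{1-o(1)}e^{-\kappa/2}$ such units with $z_i\ge\sqrt\kappa+\Delta$. The next pair is therefore strong with probability at least $n^{-o(1)}e^{-\kappa}$.

At most $\sqrt{np}$ strong swaps occur while $\|D\|\ge p$, and there $\kappa\le1/4$. At most $p$ occur afterwards. So the expected number of trials before descent stops, (4) fails, or time $T_1$ arrives is at most $n^{o(1)}(\sqrt{np}+pn^\xi)=o(T_1)$. Markov's inequality proves (a).

**Part (b).** We may assume $1-\gamma\le\xi<2-4\gamma$. Choose $\epsilon>0$ with $2\gamma+3\epsilon<1-\xi/2$. By part (a), descent reaches $\kappa\ge(1-\gamma-\epsilon)\log n$ with (4) intact. We study the run from then on.

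Put $m_0=3p^2n^{3\epsilon}$. Call an assignment *rich* if each of its groups has at least $N\mu(H)/4-m_0$ units in every half-space $H$. The assignment stays rich for at least the next $2p^2n^{3\epsilon}$ swaps. We show that descent stops within this budget.

*Strong pairs are a sizable share of improving pairs.* Consider a rich assignment with $\kappa\le\xi\log n$. Let $f$ and $f_*$ be the fractions of the $N^2$ pairs that are improving and strong, respectively. Since $m_0\le n^{1-c}e^{-\kappa/2}$, we again have $f_*\ge n^{-o(1)}e^{-\kappa}$.

Every improving pair contains a unit with $z_i\ge\sqrt\kappa-\Delta$. There are at most $n^{1+o(1)}e^{-\kappa/2}$ such units. Each has at most $2n\bar\Phi(2\sqrt\kappa-z_i-\Delta)+Cp\log n$ improving partners, and at least $N\bar\Phi(2\sqrt\kappa-z_i+\Delta)/4-m_0$ strong partners. Summing over these units gives
$$fN^2\le n^{o(1)}\bigl(f_*N^2+m_0ne^{-\kappa/2}\bigr)\le n^{o(1)}f_*N^2.$$

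*Few passes make a swap.* A pass starting from this assignment makes a swap with probability at most $\min(1,Lf)$. Let $s\le\min\{L,\lceil1/(4f)\rceil\}$. With probability at least $f_*\{1-2f(s-1)\}\ge f_*/2$, position $s$ holds a strong pair and no earlier position holds an improving pair. These events are disjoint, so the pass makes a strong swap with probability at least $n^{-o(1)}\min(1,Lf)$.

At most $p$ strong swaps remain. Among passes that start rich, the expected number making a swap is therefore at most $pn^{o(1)}$. The expected total number of trials in passes that start rich is at most $pn^{o(1)}(L+n^\xi)=o(n^2)$. Thus w.h.p. these two numbers are at most $pn^\epsilon$ and $n^2/2$.

*Each pass makes few swaps.* Suppose $n'$ units of each group have not yet been examined in the current pass. They form uniformly random subsets of the groups at the start of the pass. Apply the hypergeometric Chernoff bound, Lemma 1(c) and a union bound. Except with probability $n^{-\omega(1)}$, every half-space $H$ then contains at most $C\{n'\mu(H)+p\log n\}$ of them, for every $n'$.

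Given the past, the next two values $z_i,z_j$ are independent, with tails at most $C\bar\Phi+Cp\log n/n'$. Applying this bound to each in turn gives
$$\mathbb P(z_i+z_j\ge y)\le C\bar\Phi(y/\sqrt2)+Cp\log n/n'.$$
The next pair is thus improving with probability at most $n^{o(1)}e^{-\kappa}+Cp\log n/n'$. Over a pass, these probabilities sum to at most $pn^{\epsilon+o(1)}$. By (3), w.h.p. none of the next $n^2$ passes makes more than $pn^{2\epsilon}$ swaps. The same applies to the remainder of the pass in which this phase began.

The total number of swaps is at most $(pn^\epsilon+1)pn^{2\epsilon}$, which is within the budget. So every pass starts rich, and (b) follows.

**Part (c).** BRAIN agrees with descent until a pass fails. On the events above, every pass starts with at least $b=n^{1-\xi/2-o(1)}$ units in each group satisfying $z_i\ge\sqrt\kappa+\Delta$. It can fail only if no two of them are paired. Except with probability $e^{-bL/(8N)}$, at least $bL/(2N)$ of the treated ones are among the first $L$ positions. The failure probability is therefore at most
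$$e^{-bL/(8N)}+e^{-b^2L/(2N^2)}\le\exp\{-n^{\lambda-\xi-o(1)}\}.$$
A union bound over $n^2$ passes completes the proof. ∎

## C Proof of Theorem 2

We let BRAIN run forever, ignoring its stopping rule. Put $\lambda_*=\lambda$ in case (I) and $\lambda_*=\lambda+3\gamma$ in case (II). In both cases $\alpha_*:=\lambda_*/(1-\gamma)<3/2$. Fix $\alpha$ with
$$\alpha_*<\alpha<\min\{3/2,\ \xi/(1-\gamma)\},$$
and set
$$K=\frac p{\log(n/p)},\quad r=\frac1{4\alpha},\quad\theta=\frac1\alpha-\frac12,\quad k_0=\frac{rK}\theta,\quad q=n^{\lambda_*-2(1-\gamma)}.$$

Let $d$ be the Hamming distance. For an assignment $W$ and any $U\in\{0,1\}^n$, define
$$V(W,U)=\frac{|D(U)|^2}p+\theta\,d(W,U),\qquad\Psi(W)=\min_UV(W,U).$$
Call $U$ a *target* of $W$ if $V(W,U)\le rK$. In that case $d(W,U)\le k_0$, and Lemma 1(b) gives $\|D(W)\|\le C\sqrt{pK}\le p$. In particular, $W^{(0)}$ has no target.

Given $U$, let $A$ be the set of units on which the current assignment differs from $U$. A pair is *inward*, *mixed* or *outward* if it has two, one or no units in $A$, respectively. Switching it changes $V$ by $-2\theta$, $0$ or $2\theta$. If $U$ is a target at time $t$, its *excursion* consists of the subsequent trials, up to and including the first after which it is not a target.

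We use three propositions.

**Proposition 1** (few targets). *There is $C$ depending only on $\alpha$ such that, for each fixed $v\in(0,r)$, w.h.p. every $W$ with $\Psi(W)\ge(r-v)K$ has at most $\exp\{(\alpha v+Cv^2+o(1))p\}$ targets.*

**Proposition 2** (slow approach). *Suppose that no pass is partly completed at time $t$, and that $U$ is a target of $W^{(t)}$. Given the past, for $m\le k_0$, the excursion of $U$ examines at least $m$ inward pairs with probability at most $q^me^{o(p)}$.*

The third proposition handles a pass in progress. This needs care when $L=n/2$, because the last units of a pass are determined by the earlier ones.

**Proposition 3** (unfinished pass). *For each fixed $\epsilon>0$, some pairs in each pass can be declared exceptional so that the following hold.*

*(a) For some $c>0$, w.h.p. none of the first $e^{cp}$ passes has more than $\epsilon K$ exceptional pairs.*

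*(b) For each $t$ there is a $\sigma$-field $\mathcal G_t$ that determines the trajectory up to $t$ and involves no randomness of later passes or perturbations, with the following property. If a pass is in progress and $U$ is a target of $W^{(t)}$, then, given $\mathcal G_t$, the rest of the pass contains at least $j$ nonexceptional inward pairs with probability at most $(qn^{\epsilon+o(1)})^j$.*

### C.1 Deduction of the Theorem

If $M(W)\le a$, then
$$\Psi(W)\le|D(W)|^2/p\le(1+o(1))\frac{1-\gamma}{4\xi}K<(r-v)K$$
for all sufficiently small fixed $v$. Hence $T_{\rm BRAIN}\ge\tau$, where $\tau$ is the first time at which $\Psi<(r-v)K$.

Suppose $\tau<\infty$, and let $U$ attain $\Psi(W^{(\tau)})$. Let $t$ be the earliest time such that $U$ is a target throughout $[t,\tau]$. Then $t\ge1$ and $V(W^{(t)},U)>rK-2\theta$. It follows that $t<\tau$, so $\Psi(W^{(t)})\ge(r-v)K$. Moreover, the excursion of $U$ from $t$ contains at least $vK/(2\theta)-1$ inward pairs.

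Discard the exceptional pairs of the pass in progress at time $t$. On the event of Proposition 3(a), if $\tau\le e^{cp}$, at least
$$m=vK/(2\theta)-\epsilon K-1$$
inward pairs remain.

Now fix $t$ and a target $U$ of $W^{(t)}$. Split these $m$ pairs between the current pass and later trials. By Propositions 3(b) and 2, their conditional probability given $\mathcal G_t$ is at most $(qn^\epsilon)^me^{o(p)}$.

We sum over targets using Proposition 1. Since $K\log q=-(2-\alpha_*+o(1))p$ and $2\theta=(2-\alpha)/\alpha$, the probability for this $t$ is at most
$$\exp\left\{p\left(-\frac{\alpha(\alpha-\alpha_*)}{2-\alpha}\,v+Cv^2+C\epsilon+o(1)\right)\right\}.$$
Choose $v$, and then $\epsilon$, small enough that this is at most $e^{-c_1p}$ with $c_1>0$. A union bound over $t\le e^{cp}$, with $c$ small, proves the theorem. ∎

### C.2 Proof of Proposition 1

Let $J=\log^2n$ and $\delta=J^{-1/4}$. For $R\in\mathbb R^p$ and $y\ge0$, define
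$$\mathcal B(R,y)=\bigl\{b\in\{0,\pm1\}^n:\ |R+X^Tb|^2/p+\theta|b|_0\le yK\bigr\}.$$
Call $(R,y)$ *admissible* if $y\le r+\delta$ and $|R|^2/p\ge(y-v-2\delta)K$.

**Step 1: a first moment.** We claim that, uniformly over deterministic admissible $(R,y)$,
$$\mathbb E|\mathcal B(R,y)|\le\Gamma:=\exp\{(\alpha v+Cv^2+o(1))p\}.\tag{5}$$

Consider $|b|_0=k=hK>0$, where necessarily $h\le(r+\delta)/\theta$. There are at most $(2en/k)^k=e^{(h+o(1))p}$ such vectors. Each $X^Tb$ is centered Gaussian with covariance $kI_p$, so for $u>0$,
$$\mathbb E\exp\left\{-\frac u{2k}|R+X^Tb|^2\right\}=(1+u)^{-p/2}\exp\left\{-\frac{u|R|^2}{2k(1+u)}\right\}.$$
Suppose that $u/h$ is bounded, as it is in both choices below. By Markov's inequality, the contribution of size $k$ is at most
$$\exp\left\{p\left(F+\frac{uv}{2h(1+u)}+o(1)\right)\right\},\qquad F=h+\frac{ru^2}{2h(1+u)}-\frac{\theta u}2-\frac{\log(1+u)}2.\tag{6}$$

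First take $u=2\alpha h$. Since $\log(1+u)\ge u-u^2/2$,
$$F\le h(1+2r\alpha^2-\theta\alpha-\alpha)+\alpha^2h^2=\alpha^2h^2.$$
The coefficient of $p$ in (6) is then at most $\alpha v+\alpha^2h^2+o(1)$.

For larger $h$, put $\beta=(2\alpha)^{-1/2}$, which exceeds $9/16$. Write $\zeta=(1+u)^{-1/2}$ and choose $u$ so that $u\zeta=2h/\beta$. Since $r=\beta^2/2$ and $\theta/2=\beta^2-1/4$,
$$\frac Fu=\beta\zeta-\beta^2+\frac14-\frac{\log(1+u)}{2u}.$$
The inequalities $\log(1/\zeta)\ge2(1-\zeta)/(1+\zeta)$ and $8\zeta(1-\zeta)\le(1+\zeta)^2$ give
$$\frac{\log(1+u)}{2u}\ge\frac{2\zeta^2}{(1+\zeta)^2}=\frac\zeta2-\frac{\zeta(1-\zeta)^2}{2(1+\zeta)^2}\ge\frac\zeta2-\frac{1-\zeta}{16}.$$
Therefore
$$F/u\le-(\beta-\tfrac12)^2-(1-\zeta)(\beta-\tfrac9{16})\le-(\beta-\tfrac12)^2.$$
As $u\ge2h/\beta$, the coefficient of $p$ in (6) is at most $\{v-2h(\beta-\frac12)^2\}/\beta+o(1)$.

Use the second choice when $2h(\beta-\frac12)^2\ge v$, and the first otherwise. Summing over the $O(K)$ sizes, including $k=0$, proves (5).

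**Step 2: disjoint tuples.** Vectors with disjoint supports belong to $\mathcal B(R,y)$ independently. So the expected number of $J$-tuples from $\mathcal B(R,y)$ with pairwise disjoint supports is at most $\Gamma^J$.

Restrict $R$ to the points of $p^{-1/2}\mathbb Z^p$ with $|R|\le n$, and $y$ to the values $r+\delta-\theta k/K$ with integer $0\le k\le k_0$. This grid has $e^{O(p\log n)}$ points. By Markov's inequality and a union bound, w.h.p. the number of disjoint tuples at every admissible grid point is at most
$$\Gamma^Je^{O(p\log n)}=(\Gamma e^{o(p)})^J.\tag{7}$$

**Step 3: removing a common core.** Assume (7) and Lemma 1. Take any $W$ with $(r-v)K\le\Psi(W)\le rK$, and let $\mathcal A$ be the family of disagreement sets of its targets. Put
$$\mathcal L(A_0)=\{A\setminus A_0:\ A_0\subseteq A\in\mathcal A\}.$$
Choose $A_0$ to maximize $J^{3|A_0|}|\mathcal L(A_0)|$, and write $\mathcal L=\mathcal L(A_0)$. Comparison with the empty set gives $|\mathcal A|\le J^{3k_0}|\mathcal L|=e^{o(p)}|\mathcal L|$. Comparison with $A_0\cup\{i\}$ shows that each unit $i$ lies in at most a fraction $J^{-3}$ of the members of $\mathcal L$.

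For independent uniform $B_1,\dots,B_J\in\mathcal L$, we thus have $\mathbb E\sum_{i\ne j}|B_i\cap B_j|\le k_0/J$. So in at least $|\mathcal L|^J/2$ tuples, each set shares at most $2k_0/J$ units with the others. Delete the shared units, and give each remaining unit $i$ the sign $1-2W_i$. This yields vectors $b_1,\dots,b_J$ with disjoint supports. Each $B_j$ can be recovered from $b_j$ in at most $(n+1)^{2k_0/J}=e^{o(p)}$ ways.

Let $R_0$ be the value of $D$ after flipping $W$ on $A_0$, and put $y_0=r-\theta|A_0|/K$. The assumption on $\Psi(W)$ gives $|R_0|^2/p\ge(y_0-v)K$. Before the deletions, the signed sets belong to $\mathcal B(R_0,y_0)$.

By Lemma 1(b), $|R_0|\le C\sqrt{pK}$, and the deletions move each sum by at most $C\sqrt{pK/J}$. Rounding $R_0$ to a grid point $R$ moves it by at most one. These operations change the relevant squared norms by $o(\delta pK)$. Hence $(R,y_0+\delta)$ is admissible, and every $b_j$ lies in $\mathcal B(R,y_0+\delta)$.

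Now (7) gives $|\mathcal L|^J/2\le(\Gamma e^{o(p)})^J$. Therefore $|\mathcal A|\le\Gamma e^{o(p)}$. ∎

### C.3 Proof of Proposition 2

We may assume $m\ge1$. Put $Q=p\log n$. Put $P=p\log^2n$ in case (I), and $P=p^4\log^2n$ in case (II).

**Early inward pairs.** Let $I$ count the inward pairs in the first $P$ passes that begin during the excursion, together with those in its first $Q$ perturbation trials.

A pass examines each unit at most once, so the type of each of its pairs is determined by $A$ at its start. Any $j$ given positions are all inward with probability at most $(k_0/N)^{2j}$. The inward count $I'$ of a pass therefore satisfies $\mathbb E(1+z)^{I'}\le\exp(zLk_0^2/N^2)$ for $z>0$, given the past. Since $S=o(n)$, a perturbation trial is inward with conditional probability at most $Ck_0^2/n^2$. Consequently,
$$\mathbb E(1+z)^I\le e^{z\nu},\qquad\nu=C(PL+Q)k_0^2/n^2=n^{o(1)}pq.$$
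Take $z=m/\nu$. Since $m=O(p/\log n)$, we obtain $\mathbb P(I\ge m)\le(e\nu/m)^m\le q^me^{o(p)}$.

**Long excursions.** Suppose that $I<m$, but the excursion examines $m$ inward pairs. It then survives $Q$ perturbation trials or $P$ complete passes, whichever comes first, having seen fewer than $k_0$ inward pairs. Up to that moment it switches at most $2k_0$ outward pairs, because $0\le|A|\le k_0$.

Each perturbation trial switches an outward pair with conditional probability at least $1/2$. By (3), the first alternative has probability at most $e^{-Q/8}$.

In the second alternative, at most $Q+1$ of the $P$ passes fail, and at most $3k_0$ switch an inward or outward pair. In each of the others, the first swap is mixed.

In case (I), a pass contains a mixed pair with conditional probability at most $2Lk_0/N=o(1)$.

In case (II), recall that $\|D\|^2\le p^2$ while $U$ is a target, and that $\|D\|$ increases only in perturbation trials. The gains of all swaps made in passes thus sum to at most $(Q+1)p^2$. At most $(Q+1)p^3=o(P)$ passes make a swap with gain at least $1/p$. Each remaining pass contains a pair that, at the start of that pass, is mixed and has gain in $(0,1/p)$. By (2), this event has conditional probability at most
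$$\frac{Lk_0}{N^2}\left(\frac{2n}p+Cp^2\log n\right)=o(1).$$

In both cases, an event of conditional probability $o(1)$ must occur in at least $P/2$ of the $P$ passes. By (3), this has probability at most $e^{-P/4}$. Finally, $e^{-Q/8}+e^{-P/4}\le q^m$, because $q^m\ge e^{-O(p)}$. ∎

### C.4 Proof of Proposition 3

Suppose that $n'$ units of each group are unexamined in the current pass. Given the history of the trials so far, the rest of the pass contains at least $j$ inward pairs with probability at most
$$\bigl\{\min(L,n')\,k_0^2/n'^2\bigr\}^j.\tag{8}$$
If $L\le N/2$, then $n'\ge N/2$ and (8) is at most $(qn^{o(1)})^j$. No exceptional pairs are needed.

Assume from now on that $L>N/2$. Then $\lambda=1$, we are in case (II), and $q=n^{5\gamma-1}$. Put $\rho=n^{-\epsilon}p^{-2}$.

Let $g_s(i)$ be the gain $g(i,Z_s)$ evaluated just before position $s$. Call the positions in $(N/4,N/2]$ the *window*. A unit $i$ is *cold* if at least $N/16$ positions $s$ in the window satisfy both $g_s(O_s)\le0$ and $g_s(i)\le0$. A pair is *exceptional* if its position exceeds $(1-\rho)N$ and its treated unit is not cold.

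**Part (b).** If $n'\ge\rho N$, let $\mathcal G_t$ be the history of the trials. Then (8) is at most $(p^4n^\epsilon/N)^j$, which suffices.

If $n'<\rho N$, let $\mathcal G_t$ record the history before the pass, the entire order $Z$, the positions accepted so far, and the treated units at those positions. This determines the trajectory, the functions $g_s$ so far, and the cold units. Given $\mathcal G_t$, the order $O$ is uniform among the orders that have the prescribed units at accepted positions and satisfy $g_s(O_s)\le0$ at rejected positions.

Fix $j$ distinct cold units and $j$ distinct future positions. Consider a permitted order that places these units at these positions. Exchange each of them with the occupant of a different rejected position at which it too would be rejected. There are at least $(N/16-j)^j$ ways to do so. Each gives a permitted order from which the original can be recovered. So the specified placement has conditional probability at most $(N/16-j)^{-j}$.

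An inward pair requires a treated unit in $A$ and a position whose control is in $A$. For $j$ such pairs there are at most $k_0^{2j}$ choices, and necessarily $j\le k_0$. The probability in question is thus at most $(Ck_0^2/n)^j\le(qn^{o(1)})^j$.

**Part (a).** Consider a pass that starts with $\|D\|\le2\sqrt{n(p+S)}=o(n)$. We show that, except with probability $e^{-cp}$, it reaches $\|D\|\le200p$ before the window and has at most $\epsilon K$ exceptional pairs. By Lemma 1(a), the first pass satisfies the starting bound, and a perturbation changes $\|D\|$ by at most $(1+o(1))\sqrt{2nS}$. So the starting bound propagates from pass to pass, and a union bound gives (a) with a smaller $c$.

*Initial descent.* At any assignment with $D\ne0$, let $Y=z_i+z_j$ for a uniform treated-control pair. The definition of $z_i$ gives $\mathbb EY\ge0$, and Lemma 1(a) gives $\mathbb EY^2\le C$. Applying Lemma 1(c) to slabs of width $1/5$ gives $\mathbb P(|Y|\le1/10)\le1/2$. Hence $\mathbb EY_+\ge\frac12\mathbb E|Y|\ge1/40$, and the Paley–Zygmund inequality yields $\mathbb P(Y\ge1/80)\ge c_0$ for a constant $c_0\in(0,1)$.

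If $\|D\|\ge200p$, then by (1) each such pair lowers $\|D\|$ by at least $1/200$. During the first $c_0N/8$ positions, at least half of these pairs consist of unexamined units. The total decrease of $\|D\|$ is $o(n)$. By (3), the pass therefore reaches $\|D\|\le200p$ within these positions, except with probability $e^{-cn}$.

*The window.* Put $\eta=10^{-3}$. After the initial descent, at most $Cp^2$ swaps have gain at least $\eta$.

Apply (2) and (3) to the random choice of $Z_s$. Except with probability $e^{-cn}$, at most $N/100$ window positions have $0<g_s(O_s)<\eta$. On a similar event, for every unit $i$, at most $N/100$ window positions have $0<g_s(i)<\eta$. A unit that is not cold therefore has $g_s(i)\ge\eta$ at no fewer than
$$N/4-N/16-N/50-Cp^2\ge N/8$$
positions of the window.

Let $H_s=\{i\in\{O_s,\dots,O_N\}:g_s(i)\ge\eta\}$. Given the past and $Z_s$, the unit $O_s$ lies in $H_s$ with probability at least $|H_s|/N$. By (3), the sum of $|H_s|$ over the window is at most $C_2p^2N$, except with probability $e^{-p}$. Call $s$ *light* if $|H_s|\le16C_2p^2$. At most $N/16$ window positions are not light.

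*The end of the pass.* The treated unit of each exceptional pair belongs to $H_s$ for at least $N/16$ light positions. Suppose there are more than $\epsilon K$ exceptional pairs. By averaging, some light $H_s$ has at least $j=\lceil\epsilon K/5\rceil$ members among the last $\rho N$ positions.

Given the past and $Z_s$, the order of $O_s,\dots,O_N$ is uniform. A union bound over $s$ bounds the probability of this event by
$$N(32C_2p^2\rho)^j=N(32C_2n^{-\epsilon})^j\le e^{-cp},$$
where we used $K\log n\ge p$ and $\log n=o(p)$. This completes the proof. ∎
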